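# A SHORT CONVERGENCE PROOF FOR FULLY FIRST-ORDER BYZANTINE-ROBUST FEDERATED BILEVEL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

`FOBFBL` and its momentum variant `FOBFBL-M` solve federated bilevel problems in the presence of Byzantine clients, using one loop and ordinary gradients. Their known analysis couples three recursions without momentum and six with momentum. We replace both arguments by one. After a rescaling of the variables, the mean honest direction is an inexact gradient of a single smooth function: the sum of the upper-level gap and the two lower-level gaps. One descent inequality at the heavy-ball virtual iterate then gives all four known guarantees, nonconvex and Polyak–Łojasiewicz (PL), with and without momentum. No recursion for a lower-level tracking error is needed. The proof is self-contained and uses weaker assumptions: the upper-level objective need not have a Hessian, and Byzantine clients may read the current honest messages.

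## 1 INTRODUCTION

In federated bilevel learning, clients jointly choose an upper variable whose quality depends on the solution of a shared lower problem. When some clients are Byzantine, the goal is to solve

$$\min_{x\in\mathbb R^{d_x}}\ \Phi(x):=f(x,y^\star(x)),\qquad y^\star(x):=\arg\min_{y\in\mathbb R^{d_y}} g(x,y), \tag{1}$$

where $f$ and $g$ average the objectives of the unknown set of honest clients. Anonymous (2026), cited below as [S], introduced `FOBFBL` and `FOBFBL-M` for this problem. Theorems 1–4 of [S] bound the error by a decaying term, a Byzantine floor, and a bias of order $1/\lambda^2$, where $\lambda$ is a Lagrangian multiplier.

Three things make the proof in [S] long. *First*, each lower-level iterate is measured by its squared distance to a moving minimizer, so each needs a contraction estimate and a drift estimate. *Second*, without momentum, the drift estimate uses a Taylor expansion of the minimizer. This calls for a Lipschitz Hessian of $f$ and a conditioning argument that restricts what the adversary sees. *Third*, momentum is analyzed separately, with three further recursions.

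This paper removes all three steps. Table 1 compares the proofs, and the contributions are the following.

- We show that both algorithms are robust single-level methods with an inexact gradient of one smooth function $W$ (Lemma 3). This is a deterministic, pointwise statement, and the descent argument uses nothing else about the bilevel structure.
- We prove one descent inequality that holds with or without momentum (Lemma 5). Summing it gives the nonconvex bound, and iterating it gives the PL bound.
- We recover Theorems 1–4 of [S], with the same stepsize schedules and error terms, under weaker assumptions (Corollary 1).

Table 1: Structure of the two proofs.

| | [S], no momentum | [S], momentum | This paper, both cases |
|---|---|---|---|
| Recursions combined in the Lyapunov argument | 3 | 6 | 2 |
| Tracking recursions for moving minimizers | 2 | 2 | 0 |
| Lipschitz Hessian of $f$ | used | not used | not used |
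| Adversary must not see current honest messages | used | not used | not used |

### 1.1 Related Work

**Fully first-order bilevel optimization.** The Lagrangian approach and its $\mathcal O(1/\lambda)$ gradient bias are due to Kwon et al. (2023); see also Wang et al. (2023) and Chen et al. (2025). Smoothness of $\Phi$ goes back to Ghadimi & Wang (2018). Lemma 2 reproves these two facts. Yang et al. (2025) gave a federated Lagrangian method. Recent single-loop analyses, such as those of Zhang et al. (2026) and Chen et al. (2026), use squared tracking distances, as [S] does.

**Function-gap potentials.** Lin et al. (2020) view gradient descent ascent as inexact descent on the primal function and control the error by a tracking recursion. Yang et al. (2020; 2022) instead add the inner optimality gap to the primal function, and the second of these papers points out that this avoids smoothness of the solution map. Related potentials appear in the bilevel penalty analysis of Kwon et al. (2024) and in the continuous-time study of minimax and bilevel problems by Lee et al. (2026). These works are the closest in technique, and the idea behind $W$ is theirs. What we add is the reduction (11), which turns such a potential into a gradient-error condition, and its use for robust aggregation with momentum. Conditions of this relative-plus-absolute type are standard for biased SGD (Ajalloeian & Stich, 2020).

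**Byzantine robustness and momentum.** That local momentum reduces the dispersion of honest messages is known from Karimireddy et al. (2021), Farhadkhani et al. (2022), and Allouah et al. (2023). Lemma 4 is a version of their estimate. Ruan et al. (2026) analyze single-level robust SGD with and without momentum, and Gaucher et al. (2026) treat robust aggregation as an inexact gradient oracle. Our virtual iterate is the classical heavy-ball one (Ghadimi et al., 2015; Yang et al., 2016). Otsuka et al. (2026) use a different virtual sequence for single-level robust SGD. Maralappanavar & Bharath (2025) and Li et al. (2026) study other robust bilevel algorithms. We know of no earlier proof of the theorems of [S] besides the original.

## 2 PRELIMINARIES

**Problem formulation.** There are $n$ clients. The honest ones form a set $\mathcal H$ of size $n_h\ge(1-\delta)n$, with $\delta<1/2$. We write $\operatorname{avg}_i:=n_h^{-1}\sum_{i\in\mathcal H}$. In (1), $f=\operatorname{avg}_i f_i$ and $g=\operatorname{avg}_i g_i$. Client $i$ accesses $f_i$ and $g_i$ through gradients of sampled functions $F_i$ and $G_i$. Norms are Euclidean for vectors and operator norms for matrices.

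**Robust aggregation.** The server's rule satisfies the following condition of Allouah et al. (2023).

**Definition 1** ($(\delta,\kappa)$-robustness). *A rule $\mathcal A$ is $(\delta,\kappa)$-robust if, for all inputs $u_1,\dots,u_n$ and every $\mathcal H$ of size at least $(1-\delta)n$,*

$$\|\mathcal A(u_1,\dots,u_n)-\bar u\|^2\le\kappa\operatorname{avg}_i\|u_i-\bar u\|^2,\qquad \bar u:=\operatorname{avg}_i u_i. \tag{2}$$

## 3 METHODOLOGY

This section recalls the algorithms and explains the reduction. The constants $l_{f,1}$, $l_{g,1}$, and $\mu_g$ are those of Section 4.1. Throughout, $\lambda>0$ is fixed with $\lambda\ge2l_{f,1}/\mu_g$, and $r:=l_{g,1}/\mu_g\ge1$.

### 3.1 First-Order Reformulation

Put $\psi:=f+\lambda g$. This function is strongly convex in $y$; call its minimizer $y^\star_\lambda(x)$. The Lagrangian and its saddle value are

$$\mathcal L_\lambda(x,y,z):=\psi(x,y)-\lambda g(x,z),\qquad \mathcal L^\star_\lambda(x):=\mathcal L_\lambda(x,y^\star_\lambda(x),y^\star(x)). \tag{3}$$

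The two lower-level gaps are

$$\Gamma_1(x,y):=\psi(x,y)-\psi(x,y^\star_\lambda(x)),\qquad \Gamma_2(x,z):=\lambda g(x,z)-\lambda g(x,y^\star(x)). \tag{4}$$

With $\Phi_*:=\inf\Phi$, compare the Lagrangian with the nonnegative function $W$:

$$\mathcal L_\lambda=\mathcal L^\star_\lambda+\Gamma_1-\Gamma_2,\qquad W:=(\Phi-\Phi_*)+\Gamma_1+\Gamma_2. \tag{5}$$

The first summands have nearly equal gradients. The only other difference is the sign of $\Gamma_2$.

### 3.2 The Algorithms

The algorithms of [S] start from a deterministic $(x^0,y^0,z^0)$ and buffers $m^{-1}_{v,i}=0$, where $v\in\{x,y,z\}$ indexes the blocks. In round $k$, honest client $i$ uses fresh samples to compute

$$\begin{aligned}
h^k_{x,i}&=\nabla_xF_i(x^k,y^k)+\lambda\nabla_xG_i(x^k,y^k)-\lambda\nabla_xG_i(x^k,z^k),\\
h^k_{y,i}&=\nabla_yF_i(x^k,y^k)+\lambda\nabla_yG_i(x^k,y^k),\qquad h^k_{z,i}=\nabla_yG_i(x^k,z^k).
\end{aligned} \tag{6}$$

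Honest messages, aggregates, and iterates are then given by

$$m^k_{v,i}=\beta_vm^{k-1}_{v,i}+(1-\beta_v)h^k_{v,i},\qquad \widehat m^k_v=\mathcal A(m^k_{v,1},\dots,m^k_{v,n}),\qquad v^{k+1}=v^k-\eta_v\widehat m^k_v, \tag{7}$$

with $\beta_v\in[0,1)$. This is `FOBFBL-M`, and the case $\beta_x=\beta_y=\beta_z=0$ is `FOBFBL`. Byzantine messages are arbitrary. We allow them to depend on all honest samples up to and including round $k$.

### 3.3 Reduction to a Single-Level Problem

Take stepsizes

$$(\eta_x,\eta_y,\eta_z)=(\eta,\ c_y\eta,\ c_z\eta),\qquad c_y\ge9r^2,\quad c_z\ge36\lambda r^2. \tag{8}$$

We absorb the ratios by changing variables and multiplying messages by a matrix $T$:

$$w:=\Big(x,\ \frac{y}{\sqrt{c_y}},\ \frac{z}{\sqrt{c_z/\lambda}}\Big),\qquad T:=\operatorname{diag}\big(I,\ \sqrt{c_y}\,I,\ \sqrt{\lambda c_z}\,I\big). \tag{9}$$

With the three blocks stacked, the server update reads $w^{k+1}=w^k-\eta T\widehat m^k$. The rescaled mean honest direction is

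$$q(w)=(q_x,q_y,q_z):=T\big(\nabla_x\mathcal L_\lambda(x,y,z),\ \nabla_y\psi(x,y),\ \nabla_yg(x,z)\big). \tag{10}$$

From now on $W$ is a function of $w$, and $\nabla W$ is its gradient in $w$. The last two blocks of $\nabla W$ equal $q_y$ and $q_z$ exactly. In the first block, the sign change in (5) leaves an error $2\nabla_x\Gamma_2$, which (8) makes small compared with $q_z$. Lemma 3 gives

$$\|\nabla W(w)-q(w)\|\le\tfrac13\|q(w)\|+C_{\rm lag}/\lambda, \tag{11}$$

with $C_{\rm lag}$ defined in (12). What remains is a single-level analysis.

## 4 CONVERGENCE ANALYSIS

### 4.1 Assumptions

The numbering follows [S]. Assumptions 3 and 5 are weaker than their counterparts there. Let $\mathcal F_k$ contain everything that happens before the samples of round $k$ are drawn.

**Assumption 1** (Smoothness). *For honest $i$, the gradients $\nabla f_i$ and $\nabla g_i$ have Lipschitz constants $l_{f,1}$ and $l_{g,1}$, and $\|\nabla_yf_i\|\le l_{f,0}$ everywhere.*

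**Assumption 2** (Strong convexity). *Each honest $g_i$ is $\mu_g$-strongly convex in $y$.*

**Assumption 3** (Noise). *Given $\mathcal F_k$, distinct honest clients sample independently, and each stochastic gradient in (6) is unbiased with variance at most $\sigma_f^2$ for $F_i$ and $\sigma_g^2$ for $G_i$.*

**Assumption 4** (Heterogeneity). *For honest $i$, $\|\nabla f_i-\nabla f\|\le\zeta_f$ and $\|\nabla g_i-\nabla g\|\le\zeta_g$ everywhere.*

**Assumption 5** (Regularity). *The function $g$ has an $l_{g,2}$-Lipschitz Hessian, and $\Phi_*>-\infty$.*

**Assumption 6** (PL condition). *For some $\mu_{\rm PL}>0$, $\|\nabla\Phi\|^2\ge2\mu_{\rm PL}(\Phi-\Phi_*)$ everywhere.*

### 4.2 Convergence Results

The noise scale, heterogeneity scale, and bias constant of [S] are

$$\Sigma_\lambda:=\sigma_f^2+\lambda^2\sigma_g^2,\qquad Z_\lambda:=\zeta_f^2+\lambda^2\zeta_g^2,\qquad C_{\rm lag}:=\frac{4l_{f,0}l_{g,1}}{\mu_g^2}\Big(l_{f,1}+\frac{2l_{f,0}l_{g,2}}{\mu_g}\Big). \tag{12}$$

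Let $L\ge\lambda\mu_g$ be a Lipschitz constant of $\nabla W$. By Lemma 3, one exists that depends only on $\lambda,c_y,c_z$ and the constants in Assumptions 1, 2, and 5. Set $\alpha_v:=1-\beta_v$, $\bar\alpha:=\max_v\alpha_v$, $\nu:=6+2c_y+c_z/\lambda$, and

$$\mathcal E:=\underbrace{\frac{2L\eta\nu\Sigma_\lambda}{n_h}}_{\text{sampling}}+\underbrace{\kappa\nu(\bar\alpha\Sigma_\lambda+Z_\lambda)}_{\text{aggregation}}+\underbrace{\frac{2C_{\rm lag}^2}{\lambda^2}}_{\text{multiplier bias}}. \tag{13}$$

**Theorem 1** (Nonconvex convergence). *Let Assumptions 1–5 hold, and let $\mathcal A$ satisfy (2) almost surely. Use the stepsizes (8) with $0<12L\eta\le\min_v\alpha_v$. For $K\ge1$, let $R$ be uniform on $\{0,\dots,K-1\}$ and independent of the run. Then*

$$\mathbb E\|\nabla\Phi(x^R)\|^2\le24\Big(\frac{W(w^0)}{\eta K}+\mathcal E\Big). \tag{14}$$

**Theorem 2** (Convergence under the PL condition). *In the setting of Theorem 1, let Assumption 6 hold as well. Put $M:=2/\mu_{\rm PL}+1/(\lambda\mu_g)$ and $\gamma:=1/(12M)$. Then*

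$$\mathbb E[\Phi(x^K)-\Phi_*]\le2e^{-\gamma\eta K}\,W(w^0)+\frac{2\mathcal E}{\gamma}. \tag{15}$$

To state the theorems of [S], fix weights $A_1,A_2>0$ and let $\Delta>0$ be any number with

$$\Delta\ge\Phi(x^0)-\Phi_*+A_1\|y^0-y^\star_\lambda(x^0)\|^2+A_2\|z^0-y^\star(x^0)\|^2. \tag{16}$$

The initial gaps $\Delta_0$ and $\overline\Delta{}^{\rm m}_0$, defined in equations (112) and (241) of [S], both have this property.

**Corollary 1** (Theorems 1–4 of [S]). *Let Assumptions 1–5 hold with $\Sigma_\lambda>0$, and let $\mathcal A$ satisfy (2) almost surely. Fix ratios as in (8), and consider either row of the following table.*

| Method | Momentum | $\chi$ | $\Xi$ |
|---|---|---|---|
| `FOBFBL` | $\beta_v=0$ | $1$ | $\Sigma_\lambda+\zeta_f^2+\lambda^2\zeta_g^2$ |
| `FOBFBL-M` | $\beta_v=\sqrt{1-\rho_v\eta}$, with fixed $\rho_v\ge24L$ | $1+n_h\kappa$ | $\zeta_f^2+\lambda^2\zeta_g^2$ |

*For all sufficiently large $K$, the stepsize $\eta=\sqrt{n_h\Delta/(K\chi\Sigma_\lambda)}$ gives*

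$$\mathbb E\|\nabla\Phi(x^R)\|^2=\mathcal O\Big(\sqrt{\frac{\Delta\chi\Sigma_\lambda}{n_hK}}+\kappa\,\Xi+\frac{C_{\rm lag}^2}{\lambda^2}\Big). \tag{17}$$

*If Assumption 6 also holds, then for all sufficiently large $K$ the stepsize $\eta=\log(n_hK)/(\gamma K)$ gives*

$$\mathbb E[\Phi(x^K)-\Phi_*]=\mathcal O\Big(\frac{\Delta+\chi\Sigma_\lambda\log(n_hK)}{n_hK}+\kappa\,\Xi+\frac{C_{\rm lag}^2}{\lambda^2}\Big). \tag{18}$$

*The implied constants do not depend on $K$, $n_h$, $\kappa$, the noise, the heterogeneity, or the initial point.*

The proofs are in Appendices A and B.

**Remark 1** (Constants). The statements in [S] take $c_y,c_z,\rho_v$, and $\gamma$ to be problem-dependent constants, and its implied constants may depend on $\lambda$. The same is true here. The residual terms, however, have coefficients that do not grow with $\lambda$ when the smallest ratios in (8) are used. In (17), the coefficient of $\kappa\Xi$ is then $24\nu=24(6+54r^2)$, and that of $C_{\rm lag}^2/\lambda^2$ is $48$.

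**Remark 2** (Role of momentum). Momentum enters the bounds only through the term $\kappa\nu\bar\alpha\Sigma_\lambda$. This term persists when $\bar\alpha=1$ and vanishes with the stepsize when $\bar\alpha=\mathcal O(\eta)$. Theorems 1 and 2 also cover the values in between, such as a fixed $\beta_v=1/2$.

## 5 CONCLUSION

In suitable coordinates, `FOBFBL` and `FOBFBL-M` are robust inexact gradient methods for the sum of three optimality gaps. Their four convergence guarantees follow from one descent inequality. The argument needs no Hessian of $f$, no independence among one client's oracle calls within a round, and no restriction on the adversary's view of the current round.

---

## A TECHNICAL LEMMAS

This appendix is deterministic and uses Assumptions 1, 2, and 5. Lemmas 1 and 2 are known facts, proved here for completeness. Lemma 3 is the reduction. Write $b:=C_{\rm lag}/\lambda$.

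**Lemma 1** (Optimality gaps). *Let $\varphi(x,y)$ have an $\ell$-Lipschitz gradient and be $\mu$-strongly convex in $y$. Denote its minimizer by $y_\varphi(x)$, its minimum by $\varphi^\star(x)$, and its gap by $\Gamma:=\varphi-\varphi^\star$. Then $y_\varphi$ and $\nabla\Gamma$ are Lipschitz, $\nabla\varphi^\star(x)=\nabla_x\varphi(x,y_\varphi(x))$, and*

$$\|\nabla_x\Gamma\|\le\frac\ell\mu\|\nabla_y\varphi\|,\qquad \Gamma\le\frac{\|\nabla_y\varphi\|^2}{2\mu}. \tag{19}$$

*Proof.* Strong convexity gives the second inequality in (19), and also

$$\mu\|y-y_\varphi(x)\|\le\|\nabla_y\varphi(x,y)\|. \tag{20}$$

At $y=y_\varphi(x')$ we have $\nabla_y\varphi(x',y)=0$, so the right side is at most $\ell\|x-x'\|$. Thus $y_\varphi$ is Lipschitz. Next,

$$\varphi(x',y_\varphi(x'))-\varphi(x,y_\varphi(x'))\le\varphi^\star(x')-\varphi^\star(x)\le\varphi(x',y_\varphi(x))-\varphi(x,y_\varphi(x)).$$

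Both outer expressions equal $\langle\nabla_x\varphi(x,y_\varphi(x)),x'-x\rangle+\mathcal O(\|x'-x\|^2)$. This proves the formula for $\nabla\varphi^\star$, and hence that $\nabla\Gamma$ is Lipschitz. The formula also gives $\|\nabla_x\Gamma(x,y)\|\le\ell\|y-y_\varphi(x)\|$, and (20) finishes the proof. □

Since $l_{f,1}\le\lambda\mu_g/2\le\lambda l_{g,1}/2$, the lemma applies to $\psi$ with $(\ell,\mu)=(3\lambda l_{g,1}/2,\ \lambda\mu_g/2)$. It applies to $\lambda g$ with $(\ell,\mu)=(\lambda l_{g,1},\ \lambda\mu_g)$. The ratios $\ell/\mu$ are $3r$ and $r$.

**Lemma 2** (Hypergradient). *The gradient $\nabla\Phi$ is Lipschitz, and $\|\nabla\mathcal L^\star_\lambda-\nabla\Phi\|\le b$.*

*Proof.* Let $\theta:=(x,y^\star(x))$ and $\theta_\lambda:=(x,y^\star_\lambda(x))$. By the implicit function theorem, $y^\star$ has Jacobian $J=-[\nabla^2_{yy}g(\theta)]^{-1}\nabla^2_{yx}g(\theta)$, so $\|J\|\le r$ and

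$$\nabla\Phi(x)=\nabla_xf(\theta)+J^\top\nabla_yf(\theta).$$

The point $\theta$ is Lipschitz in $x$. The factors $[\nabla^2_{yy}g]^{-1}$, $\nabla^2_{yx}g$, and $\nabla_yf$ are bounded and Lipschitz; for the inverse, use $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. Hence $\nabla\Phi$ is Lipschitz.

Let $P:=[\,I\ \ J^\top]$, so that $\|P\|\le2r$. Then

$$\nabla\Phi=P\nabla f(\theta),\qquad \nabla\mathcal L^\star_\lambda=P\big[\nabla\psi(\theta_\lambda)-\lambda\nabla g(\theta)\big],\qquad P\,\nabla^2g(\theta)(\theta_\lambda-\theta)=0.$$

The second identity follows from Lemma 1, because the bracket has zero $y$-block. The third follows from the formula for $J$, because $\theta_\lambda-\theta$ has zero $x$-block. Together they give

$$\nabla\mathcal L^\star_\lambda-\nabla\Phi=P\big[\nabla f(\theta_\lambda)-\nabla f(\theta)\big]+\lambda P\big[\nabla g(\theta_\lambda)-\nabla g(\theta)-\nabla^2g(\theta)(\theta_\lambda-\theta)\big].$$

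With $t:=\|\theta_\lambda-\theta\|$, this vector has norm at most $2r(l_{f,1}t+\lambda l_{g,2}t^2/2)$. By (20) and $\nabla_y\psi(\theta_\lambda)=0$,

$$\mu_gt\le\|\nabla_yg(\theta_\lambda)\|=\|\nabla_yf(\theta_\lambda)\|/\lambda\le l_{f,0}/\lambda.$$

The norm is therefore at most $\frac{2l_{f,0}l_{g,1}}{\lambda\mu_g^2}\big(l_{f,1}+\frac{l_{f,0}l_{g,2}}{2\mu_g}\big)\le b$. □

**Lemma 3** (Inexact gradient). *The gradient $\nabla W$ is Lipschitz. Under (8), at every point,*

$$\|\nabla W-q\|\le\tfrac13\|q\|+b,\qquad \|\nabla\Phi\|^2\le4(\|q\|^2+b^2). \tag{21}$$

*If Assumption 6 holds, then also $W\le M(\|q\|^2+b^2)$.*

*Proof.* By Lemmas 1 and 2, each summand of $W$ has a Lipschitz gradient. The linear change of variables (9) preserves this property. By (19), (10), and (8),

$$\|\nabla_x\Gamma_1\|\le\frac{3r}{\sqrt{c_y}}\|q_y\|\le\|q_y\|,\qquad \|\nabla_x\Gamma_2\|\le\frac{r}{\sqrt{c_z/\lambda}}\|q_z\|\le\tfrac16\|q_z\|.$$

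The last two blocks of $\nabla W$ are $\sqrt{c_y}\,\nabla_y\psi(x,y)=q_y$ and $\sqrt{c_z/\lambda}\,\lambda\nabla_yg(x,z)=q_z$. Differentiating (5) in $x$ therefore gives

$$\nabla W-q=\big(\nabla\Phi-\nabla\mathcal L^\star_\lambda+2\nabla_x\Gamma_2,\ 0,\ 0\big),$$

$$\nabla\Phi=(\nabla\Phi-\nabla\mathcal L^\star_\lambda)+q_x-\nabla_x\Gamma_1+\nabla_x\Gamma_2.$$

The first identity and Lemma 2 yield the first inequality in (21). The second yields $\|\nabla\Phi\|\le b+\|q_x\|+\|q_y\|+\|q_z\|$, and Cauchy–Schwarz completes (21).

Finally, (19) gives $\Gamma_1+\Gamma_2\le\|q\|^2/(\lambda\mu_g)$, since $c_y\ge1$ and $c_z/\lambda\ge1$. Assumption 6 and (21) give $\Phi-\Phi_*\le(2/\mu_{\rm PL})(\|q\|^2+b^2)$. Adding these proves the last claim. □

## B CONVERGENCE ANALYSIS OF `FOBFBL` AND `FOBFBL-M`

The hypotheses of Theorem 1 are in force. In particular, $L\eta\le\alpha_v/12\le1/12$ for every block $v$.

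### B.1 Auxiliary Lemmas

**Update and error decomposition.** Let $q_i$ be defined as in (10) with $f_i,g_i$ in place of $f,g$, so that $q=\operatorname{avg}_iq_i$. Define the rescaled buffers and noises

$$p^k_i:=Tm^k_i,\qquad \xi^k_i:=Th^k_i-q_i(w^k).$$

Write $p^k$ and $\xi^k$ for their honest averages, $q^k:=q(w^k)$ for the mean direction, and $s^k:=T\widehat m^k-p^k$ for the aggregation error. The symbols $\alpha$ and $\beta$ act on block $v$ as multiplication by $\alpha_v$ and $\beta_v$. Then (7) gives

$$p^k=\beta p^{k-1}+\alpha(q^k+\xi^k),\qquad w^{k+1}=w^k-\eta(p^k+s^k). \tag{22}$$

The three directions in (6) have three, two, and one summands. Put $(\nu_x,\nu_y,\nu_z):=(6,\ 2c_y,\ c_z/\lambda)$, whose sum is $\nu$. Cauchy–Schwarz and Assumptions 3 and 4 give

$$\mathbb E\|\xi^k_{v,i}\|^2\le\nu_v\Sigma_\lambda,\qquad \|q_{v,i}-q_v\|^2\le\nu_vZ_\lambda,\qquad \mathbb E\|\xi^k\|^2\le\frac{\nu\Sigma_\lambda}{n_h}. \tag{23}$$

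The last bound uses conditional independence across honest clients.

All expectations below are finite. Indeed, each $q_i$ is Lipschitz and (2) bounds $s^k$ in terms of the honest buffers, so the iterates and honest buffers are square-integrable by induction. Also, $W$ grows at most quadratically.

**Lemma 4** (Aggregation error). *For all $k\ge0$, $\ \mathbb E\|s^k\|^2\le\kappa\nu(\bar\alpha\Sigma_\lambda+Z_\lambda)$.*

**Virtual iterate.** Set $d^k:=\eta\alpha^{-1}\beta\,p^{k-1}$ and $u^k:=w^k-d^k$. Thus $d^0=0$, and without momentum $d^k=0$ for all $k$. By (22), $\eta\alpha^{-1}p^k=d^k+\eta(q^k+\xi^k)$ and $u^{k+1}=w^k-\eta\alpha^{-1}p^k-\eta s^k$. Hence

$$u^{k+1}=u^k-\eta(q^k+\xi^k+s^k),\qquad d^{k+1}=\beta d^k+\eta\beta(q^k+\xi^k). \tag{24}$$

Define

$$H_k:=\mathbb E\|q^k\|^2,\qquad D_k:=\mathbb E\|d^k\|^2,\qquad V_k:=\mathbb E\,W(u^k)+LD_k.$$

Then $V_k\ge0$ and $V_0=W(w^0)$.

**Lemma 5** (Descent). *For all $k\ge0$,*

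$$V_{k+1}\le V_k-\frac\eta6\big(H_k+b^2+L^2D_k\big)+\eta\,\mathcal E. \tag{25}$$

Both lemmas are proved in Appendix B.5.

### B.2 Proof of Theorem 1: Nonconvex Convergence

Use the second inequality in (21), and then sum (25) over $k<K$:

$$\mathbb E\|\nabla\Phi(x^R)\|^2\le\frac4K\sum_{k=0}^{K-1}(H_k+b^2)\le24\Big(\frac{V_0-V_K}{\eta K}+\mathcal E\Big).$$

Since $V_0=W(w^0)$ and $V_K\ge0$, this is (14). □

### B.3 Proof of Theorem 2: Convergence under the PL Condition

Add the quadratic upper bounds for $W(a+d)$ and $W(a-d)$ around a point $a$. The linear terms cancel and $W(a-d)\ge0$, so

$$W(a+d)\le2W(a)+L\|d\|^2\qquad\text{for all }a,d. \tag{26}$$

Apply this to $u^k=w^k-d^k$. By Lemma 3 and $ML\ge1$,

$$V_k\le2\,\mathbb EW(w^k)+2LD_k\le2M\big(H_k+b^2+L^2D_k\big).$$

Thus (25) gives $V_{k+1}\le(1-\gamma\eta)V_k+\eta\mathcal E$, where $\gamma\eta\le L\eta/12<1$. Iterating, $V_K\le e^{-\gamma\eta K}W(w^0)+\mathcal E/\gamma$. Finally, (26) applied to $w^K=u^K+d^K$ gives

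$$\mathbb E[\Phi(x^K)-\Phi_*]\le\mathbb EW(w^K)\le2V_K,$$

which proves (15). □

### B.4 Proof of Corollary 1

Smoothness around the two minimizers gives $\Gamma_1\le\frac34\lambda l_{g,1}\|y-y^\star_\lambda(x)\|^2$ and $\Gamma_2\le\frac12\lambda l_{g,1}\|z-y^\star(x)\|^2$. By (16), $W(w^0)=\mathcal O(\Delta)$.

Both stepsize choices tend to zero as $K\to\infty$. For `FOBFBL`, $\alpha_v=1$, so $12L\eta\le\alpha_v$ for large $K$. For `FOBFBL-M`, once $\rho_v\eta\le1$,

$$12L\eta\le\frac{\rho_v\eta}2\le\alpha_v=\frac{\rho_v\eta}{1+\beta_v}\le\rho_v\eta.$$

The stepsize condition of Theorem 1 therefore holds in both cases, and (13) becomes

$$\mathcal E=\mathcal O\big(\eta\chi\Sigma_\lambda/n_h+\kappa\,\Xi+b^2\big).$$

For the first stepsize, $\Delta/(\eta K)=\eta\chi\Sigma_\lambda/n_h=\sqrt{\Delta\chi\Sigma_\lambda/(n_hK)}$, so (14) gives (17). For the second, $e^{-\gamma\eta K}=1/(n_hK)$, so (15) gives (18). □

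### B.5 Proofs of the Auxiliary Lemmas

Both proofs use one inequality. If $X,Y$ are $\mathcal F_k$-measurable and $\mathbb E[N\mid\mathcal F_k]=0$, then

$$\mathbb E\|\beta_vX+Y+N\|^2\le\beta_v\mathbb E\|X\|^2+\alpha_v^{-1}\mathbb E\|Y\|^2+\mathbb E\|N\|^2. \tag{27}$$

Indeed, the cross term with $N$ has mean zero, and $\beta_vX+Y$ is a convex combination of $X$ and $Y/\alpha_v$.

*Proof of Lemma 4.* Fix a block $v$ and let $Q_k:=\operatorname{avg}_i\mathbb E\|p^k_{v,i}-p^k_v\|^2$. Apply (27) with

$$X=p^{k-1}_{v,i}-p^{k-1}_v,\qquad Y=\alpha_v(q_{v,i}-q_v)(w^k),\qquad N=\alpha_v(\xi^k_{v,i}-\xi^k_v),$$

and average over honest $i$. Subtracting the mean $\xi^k_v$ can only reduce the average squared norm, so (23) gives

$$Q_k\le\beta_vQ_{k-1}+\alpha_v\nu_v(Z_\lambda+\alpha_v\Sigma_\lambda).$$

Since $Q_{-1}=0$, induction yields $Q_k\le\nu_v(Z_\lambda+\alpha_v\Sigma_\lambda)$. The matrix $T$ acts on block $v$ as a scalar. Multiplying (2) by the square of that scalar gives $\mathbb E\|s^k_v\|^2\le\kappa Q_k$. Sum over $v$. □

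*Proof of Lemma 5.* Drop the superscript $k$ and put $e:=\nabla W(u)-q(w)$. Smoothness and (21) give $\|e\|\le L\|d\|+\frac13\|q\|+b$, so

$$\mathbb E\|e\|^2\le3L^2D_k+\tfrac13H_k+3b^2. \tag{28}$$

Apply the quadratic upper bound for $W$ to the first recursion in (24). The vector $\nabla W(u)=q+e$ is $\mathcal F_k$-measurable, so its inner product with $\xi$ has mean zero. Thus

$$\mathbb EW(u^{k+1})-\mathbb EW(u^k)\le-\eta\,\mathbb E\langle q+e,\,q+s\rangle+\frac{L\eta^2}2\mathbb E\|q+\xi+s\|^2.$$

The two terms on the right are controlled by

$$2\langle q+e,\,q+s\rangle=\|q\|^2-\|e\|^2-\|s\|^2+\|q+e+s\|^2\ge\|q\|^2-\|e\|^2-\|s\|^2,$$

$$\mathbb E\|q+\xi+s\|^2\le2\,\mathbb E\|q+\xi\|^2+2\,\mathbb E\|s\|^2\le2\Big(H_k+\frac{\nu\Sigma_\lambda}{n_h}+\mathbb E\|s\|^2\Big).$$

Neither bound requires $s$ to be centered or independent of $\xi$. Using (28) and $L\eta\le1/12$, we obtain

$$\mathbb EW(u^{k+1})-\mathbb EW(u^k)\le\eta\Big(-\frac14H_k+\frac32L^2D_k+\frac32b^2+\mathbb E\|s\|^2+\frac{L\eta\nu\Sigma_\lambda}{n_h}\Big). \tag{29}$$

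Next apply (27) to each block of the second recursion in (24), with $X=d_v$, $Y=\eta\beta_vq_v$, and $N=\eta\beta_v\xi_v$. Sum over the blocks and use $\alpha_v\ge12L\eta$ and $\beta_v\le1$:

$$L(D_{k+1}-D_k)\le\eta\Big(\frac1{12}H_k-12L^2D_k+\frac{L\eta\nu\Sigma_\lambda}{n_h}\Big). \tag{30}$$

Adding (29) and (30) gives

$$V_{k+1}-V_k\le\eta\Big(-\frac16H_k-\frac{21}2L^2D_k+\frac32b^2+\mathbb E\|s\|^2+\frac{2L\eta\nu\Sigma_\lambda}{n_h}\Big).$$

Lemma 4 and $\frac32b^2\le2b^2-\frac16b^2$ now yield (25). □
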